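# A short proof of asymptotic normality for local polynomial regression with missing responses and linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained derivation of the conditional bias, variance and joint asymptotic normality of the simplified and imputed local polynomial estimators of Pérez-González, Vilar-Fernández and González-Manteiga. The design is fixed, the estimation point is interior, and the missingness indicators are independent of each other and of the errors. The two bandwidths have the same order. For normality, the errors form a linear process with absolutely summable coefficients, and only second moments are needed. The published centring of the imputed estimator is established when its two steps use the same degree. When the imputation uses a lower degree $q$, that centring is false in general. It is valid if $nh^{2q+5}\to0$, where $h$ is the final bandwidth, and this condition cannot be weakened.

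**Keywords** Local polynomial regression · Missing responses · Imputation · Linear processes

## 1 Introduction

Local polynomial fitting estimates a regression function together with its derivatives (Fan and Gijbels 1996). Its behaviour under fixed design and correlated errors was described by Francisco-Fernández and Vilar-Fernández (2001). When some responses are missing, the incomplete cases can be either discarded or imputed. Chu and Cheng (1995) and González-Manteiga and Pérez-González (2004) studied these options for independent data.

Pérez-González, Vilar-Fernández and González-Manteiga (2009), cited below as PVG, treated both options under dependence. Their main result is the joint asymptotic normality of the two estimators, with explicit bias and variance. For the imputed estimator, their proof splits a fourfold covariance sum into four cases and evaluates a cross-covariance separately. It then truncates the errors and checks the conditions of a limit theorem of Nieuwenhuis (1992). We know of no other proof for this estimator. Friedrich et al. (2020) treat the local constant estimator without imputation, assuming four moments and allowing dependent missingness.

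The aim of this paper is to give a simpler proof. We write each estimator exactly as one weighted sum of the observed responses and show that its weight function converges uniformly. An elementary law of large numbers gives this convergence and also the bias. The asymptotic covariance is then the integral of the square of the limiting weight, so imputation requires no covariance calculation of its own. Normality follows from a product of characteristic functions.

Several ingredients are borrowed. The limiting weight of a single fit is the equivalent kernel of Fan and Gijbels (1996). PVG also reorder the double sum of the imputed estimator, after an approximation, at the end of their proof. Calonico et al. (2018) treat a two-step fit as a single smoother in the context of bias correction. Rewriting a sum of a linear process in terms of its innovations is classical (Ibragimov and Linnik 1971), and was developed for weighted sums by Peligrad and Utev (1997), Robinson (1997) and Abadir et al. (2014). Csörgő et al. (2013) handle random weights by conditioning and passing to subsequences, as we do. No theorem from these works is assumed.

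The model is
$$Y_t=m(x_t)+\varepsilon_t,\qquad \int_0^{x_t}f(y)\,dy=\frac{t-1}{n-1},\qquad 1\le t\le n,$$
where $f$ is a density on $[0,1]$. The errors are strictly stationary, with mean zero and autocovariances $\gamma(k)$. The indicator $\delta_t$ equals one if $Y_t$ is observed and zero otherwise. The $\delta_t$ are independent, with $P(\delta_t=1)=\mathfrak p(x_t)=1-\mathfrak q(x_t)$. Both $f$ and $\mathfrak p$ are positive and continuously differentiable.

We take "missing at random" to mean that $\boldsymbol\delta=(\delta_1,\dots,\delta_n)$ is independent of the error process, which is how PVG use it. Independence of each $\delta_t$ from $Y_t$ alone would not suffice. With independent normal errors and $\delta_t=1\{\varepsilon_{t-1}>0\}$, conditioning on $\boldsymbol\delta$ multiplies the error variances by $1-2/\pi$.

Section 2 defines the estimators and Sect. 3 states their properties. Section 4 examines imputation with a lower degree, where Theorem 4 of PVG needs a correction. Conclusions are drawn in Sect. 5, and the proofs are collected in Sect. 6.

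## 2 The regression model and the two estimators

Fix $x\in(0,1)$ and integers $0\le q\le p$. Suppose that $m^{(p+1)}$ exists near $x$ and is continuous at $x$. Put $\beta_j(y)=m^{(j)}(y)/j!$. The target is $\boldsymbol\beta=(\beta_0(x),\dots,\beta_p(x))^{\mathrm T}$.

The *simplified estimator* $\hat{\boldsymbol\beta}_S$ has kernel $K$, degree $p$ and bandwidth $h=h_n$. It solves the normal equations of the criterion
$$\sum_{t=1}^n\delta_t\,K\Big(\frac{x_t-x}{h}\Big)\Big(Y_t-\sum_{j=0}^p\theta_j(x_t-x)^j\Big)^2.\tag{1}$$

Let $\hat m_g(y)$ be the intercept of the same fit at a point $y$, with kernel $L$, degree $q$ and bandwidth $g=g_n$. Complete the sample by
$$\hat Y_t=\delta_tY_t+(1-\delta_t)\hat m_g(x_t).$$
The *imputed estimator* $\hat{\boldsymbol\beta}_I$ is obtained from (1) by deleting the factor $\delta_t$ and replacing $Y_t$ by $\hat Y_t$. Only imputations that receive nonzero weight need to be computed.

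Statements about an estimator refer to the event, determined by $\boldsymbol\delta$, on which the matrices that define it are invertible. The proofs show that this event has probability tending to one, except possibly in Theorem 3(b).

## 3 Asymptotic properties

Let $\mathbf r_d(u)=(1,u,\dots,u^d)^{\mathrm T}$, $\mathbf K=K\mathbf r_p$, $\mathbf L=L\mathbf r_q$ and $\mathbf H=\mathrm{diag}(1,h,\dots,h^p)$. Write $\mathbf e_j$ for the $j$th coordinate vector, and set
$$\mathbf S_K=\int\mathbf K\mathbf r_p^{\mathrm T},\quad \tilde{\mathbf S}_K=\int\mathbf K\mathbf K^{\mathrm T},\quad \boldsymbol\mu_K=\int u^{p+1}\mathbf K(u)\,du,$$
$$\mathbf S_L=\int\mathbf L\mathbf r_q^{\mathrm T},\quad \boldsymbol\mu_L=\int u^{q+1}\mathbf L(u)\,du.$$
The assumptions are numbered as in PVG.

**A.1.** $K$ and $L$ are symmetric, Lipschitz and of bounded support. The matrices $\mathbf S_K$ and $\mathbf S_L$, whose inverses appear in the results, are nonsingular.

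**A.2.** $h,g\to0$ and $nh,ng\to\infty$.

**A.3.** $\sum_{k\ge1}k|\gamma(k)|<\infty$.

**A.4.** $\varepsilon_t=\sum_{i\ge0}\phi_ie_{t-i}$, where $\sum|\phi_i|<\infty$ and the $e_t$ are independent and identically distributed, with mean zero and variance $\sigma_e^2<\infty$.

**A.5.** $E|e_t|^{2+\tau}<\infty$ for some $\tau>0$. (We shall not need this.)

**A.6.** $h=O(n^{-1/(2p+3)})$.

**A.7.** $h/g\to\lambda\in(0,\infty)$.

From now on $f$, $\mathfrak p$, $\mathfrak q$ and $\beta_j$, written without an argument, are evaluated at $x$. Put
$$c^\delta=\mathfrak p\,\gamma(0)+\mathfrak p^2\sum_{k\ne0}\gamma(k)=\mathfrak p^2\sum_{k\in\mathbb Z}\gamma(k)+\mathfrak p\mathfrak q\,\gamma(0).$$
The symbol $\xrightarrow{\mathcal L}$ means that the conditional law given $\boldsymbol\delta$ converges weakly, in probability. This implies unconditional convergence in law.

### 3.1 Asymptotic properties of the simplified estimator

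Define
$$\mathbf B_S=h^{p+1}\beta_{p+1}\mathbf S_K^{-1}\boldsymbol\mu_K,\qquad \boldsymbol\Sigma_S=\frac{c^\delta}{\mathfrak p^2f}\,\mathbf S_K^{-1}\tilde{\mathbf S}_K\mathbf S_K^{-1}.$$

**Theorem 1** *Under A.1–A.3,*
$$\mathbf H\big(E(\hat{\boldsymbol\beta}_S\mid\boldsymbol\delta)-\boldsymbol\beta\big)=\mathbf B_S+o_p(h^{p+1}),\qquad nh\operatorname{Var}(\mathbf H\hat{\boldsymbol\beta}_S\mid\boldsymbol\delta)=\boldsymbol\Sigma_S+o_p(1).$$

**Theorem 2** *Under A.1, A.2, A.4 and A.6,*
$$\sqrt{nh}\,\big(\mathbf H(\hat{\boldsymbol\beta}_S-\boldsymbol\beta)-\mathbf B_S\big)\xrightarrow{\mathcal L}\mathcal N_{p+1}(\mathbf 0,\boldsymbol\Sigma_S).$$

### 3.2 Asymptotic properties of the imputed estimator

Let $L^*=\mathbf e_1^{\mathrm T}\mathbf S_L^{-1}\mathbf L$ be the equivalent kernel of the imputation step, and let $\kappa_j=\int u^jL^*(u)\,du$. Then $\kappa_0=1$, $\kappa_1=\dots=\kappa_q=0$ and $\kappa_{q+1}=\mathbf e_1^{\mathrm T}\mathbf S_L^{-1}\boldsymbol\mu_L$. Define
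$$\mathbf A(v)=\int\mathbf K(u)L^*(\lambda(v-u))\,du,\qquad \mathbf Z=\int\mathbf A\mathbf A^{\mathrm T},\qquad \tilde{\mathbf Z}=\int\mathbf K\mathbf A^{\mathrm T},$$
$$\mathbf B_I=\mathbf B_S+g^{q+1}\mathfrak q\,\beta_{q+1}\kappa_{q+1}\mathbf e_1,$$
$$\boldsymbol\Sigma_I=\frac{c^\delta}{f}\,\mathbf S_K^{-1}\Big(\tilde{\mathbf S}_K+\lambda^2\frac{\mathfrak q^2}{\mathfrak p^2}\mathbf Z+2\lambda\frac{\mathfrak q}{\mathfrak p}\tilde{\mathbf Z}\Big)\mathbf S_K^{-1}.$$

**Theorem 3** *Assume A.1–A.3.*

*(a) Under A.7,*
$$\mathbf H\big(E(\hat{\boldsymbol\beta}_I\mid\boldsymbol\delta)-\boldsymbol\beta\big)=\mathbf B_I+o_p(h^{p+1}+g^{q+1}),\tag{2}$$
$$nh\operatorname{Var}(\mathbf H\hat{\boldsymbol\beta}_I\mid\boldsymbol\delta)=\boldsymbol\Sigma_I+o_p(1).\tag{3}$$

*(b) If $L\ge0$, then (2) holds without A.7, on the event that $\hat{\boldsymbol\beta}_I$ is defined.*

**Theorem 4** *Under A.1, A.2, A.4 and A.7, for every $q\le p$,*
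$$\sqrt{nh}\,\mathbf H\big(\hat{\boldsymbol\beta}_I-E(\hat{\boldsymbol\beta}_I\mid\boldsymbol\delta)\big)\xrightarrow{\mathcal L}\mathcal N_{p+1}(\mathbf 0,\boldsymbol\Sigma_I).\tag{4}$$
*If in addition $q=p$ and A.6 holds, then*
$$\sqrt{nh}\,\big(\mathbf H(\hat{\boldsymbol\beta}_I-\boldsymbol\beta)-\mathbf B_I\big)\xrightarrow{\mathcal L}\mathcal N_{p+1}(\mathbf 0,\boldsymbol\Sigma_I).\tag{5}$$

**Remarks**

- The constants are those of PVG. Their vector $\mathbf S_K^{-1}\tilde{\boldsymbol\mu}_K$, with $\tilde{\boldsymbol\mu}_K=\int\mathbf K$, equals $\mathbf e_1$. Our $\mathbf A$ is the limit of their $(A_{j,q})_j$, with their $L^*_{g_n,q}$ read as $g^{-1}L^*(\cdot/g)$.
- Theorems 2 and 4 need neither A.3 nor A.5.
- In Theorem 3(b), $L\ge0$ is the usual requirement for a least squares weight. The qualification about existence is needed because, when $g$ is much smaller than $h$, some imputation window may contain no observed response.

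## 4 The effect of a lower imputation degree

PVG assert (5) for all $q\le p$ under A.1–A.7. When $q<p$, however, A.6 does not make $\sqrt{nh}$ times the remainder in (2) negligible. The next result gives the bandwidth condition that is needed.

**Theorem 5** *Assume A.1, A.2, A.4 and A.7, and let $q<p$.*

*(a) If $nh^{2q+5}\to0$, then (5) holds.*

*(b) If $nh^{2q+5}\not\to0$, $L\ge0$ and $\mathfrak q(x)>0$, then (5) fails for $m(y)=(y-x)^{q+2}$.*

The choice $h=g=n^{-1/(2p+3)}$ satisfies A.6 and the bandwidth condition in (b). The published statement is therefore false for every pair $q<p$.

For example, take $p=1$, $q=0$, Epanechnikov kernels, $\mathfrak p\equiv1/2$, independent normal errors, $h=g=n^{-1/5}$ and $m(y)=(y-x)^2$. All of A.1–A.7 hold. By formula (12) below, the limit law in (5) has mean $(1/10,0)^{\mathrm T}$ rather than zero.

## 5 Conclusions

For bandwidths of the same order, the limit theory of both estimators follows from the uniform convergence of their weights. Imputation replaces the weight $\mathbf K/\mathfrak p$ by $\mathbf K+\lambda(\mathfrak q/\mathfrak p)\mathbf A$, and the three terms of $\boldsymbol\Sigma_I$ come from expanding its square. Normality about the conditional mean holds for all $q\le p$. The explicit centring $\mathbf B_I$ is valid under A.6 when $q=p$, and under the sharp condition $nh^{2q+5}\to0$ when $q<p$.

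## 6 Proofs

Put $N=nh$, $u_t=(x_t-x)/h$ and $\lambda_n=h/g$. Let $K$ and $L$ vanish outside $[-M,M]$. We write $F_n\rightrightarrows F$ when $\sup|F_n-F|\to0$ in probability. Assumptions A.1 and A.2 are in force throughout.

We begin with three propositions. The first is a law of large numbers, and the other two follow from it.

**Proposition 1** *Let $\xi_t$ be $1$, $\delta_t$, $1-\delta_t$ or $\delta_t\delta_{t+k}$, with $k\neq0$ fixed. Let $\pi$ be $1$, $\mathfrak p$, $\mathfrak q$ or $\mathfrak p^2$, respectively. Let $F(u,v)$ be nonrandom and continuous for $u\in\mathbb R$ and $v$ in a compact interval. Suppose that random variables $a_t(v)$ satisfy $\sup_{t,v}|a_t(v)-F(u_t,v)|=o_p(1)$. Suppose also that, for a constant $C$, $F(u,v)=0$ when $|u|>C$ and $a_t(v)=0$ when $|u_t|>C$. Then*
$$\frac1N\sum_t\xi_t\,a_t(v)\rightrightarrows\pi f\int F(u,v)\,du.$$

*Proof.* The mean value theorem, applied to the design, gives
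$$u_{t+1}-u_t=\frac{1+o(1)}{Nf}\tag{6}$$
uniformly for bounded $u_t$. The sum therefore has $O(N)$ nonzero terms, and we may replace $a_t(v)$ by $F(u_t,v)$. By uniform continuity of $F$, it then suffices to treat each $v$ separately.

Since $E\xi_t=\pi+o(1)$ uniformly for $|u_t|\le C$, (6) shows that the mean is, up to $o(1)$, a Riemann sum for the stated limit. Each $\xi_t$ is correlated with at most two others, so the variance is $O(1/N)$. ∎

Next consider the fit with $(L,q,g)$ at $y=x+hu$, for $|u|\le M$. Let $\hat{\boldsymbol\theta}(u)$ be its coefficient vector with the $j$th coefficient multiplied by $g^j$. It estimates $\boldsymbol\theta(u)=(g^j\beta_j(y))_{j=0}^q$. With $z_s=(x_s-y)/g=\lambda_n(u_s-u)$, the normal equations give
$$\hat{\boldsymbol\theta}(u)=\frac1N\sum_s\delta_s\mathbf w_n(u,u_s)Y_s,$$
where
$$\mathbf w_n(u,v)=\lambda_n\mathbf D_n(u)^{-1}\mathbf L(\lambda_n(v-u)),\qquad \mathbf D_n(u)=\frac{\lambda_n}N\sum_s\delta_s\mathbf L(z_s)\mathbf r_q(z_s)^{\mathrm T}.$$

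**Proposition 2** *Under A.7, with probability tending to one, $\mathbf D_n(u)$ is invertible for all $|u|\le M$. On $|u|\le M$ and $v\in\mathbb R$,*
$$\mathbf w_n(u,v)\rightrightarrows\frac{\lambda}{\mathfrak pf}\,\mathbf S_L^{-1}\mathbf L(\lambda(v-u)),\qquad \frac{E(\hat{\boldsymbol\theta}(u)\mid\boldsymbol\delta)-\boldsymbol\theta(u)}{g^{q+1}}\rightrightarrows\beta_{q+1}\mathbf S_L^{-1}\boldsymbol\mu_L.$$

*Proof.* Proposition 1 gives $\mathbf D_n\rightrightarrows\mathfrak pf\,\mathbf S_L$, which proves invertibility and the first limit. The fit reproduces polynomials of degree at most $q$. Hence
$$E(\hat{\boldsymbol\theta}(u)\mid\boldsymbol\delta)-\boldsymbol\theta(u)=\frac1N\sum_s\delta_s\mathbf w_n(u,u_s)R_s,\tag{7}$$
where $R_s$ is the remainder at $x_s$ of the Taylor polynomial of $m$ of degree $q$ about $y$. Uniformly for $|u|,|z_s|\le M$, we have $R_s=(gz_s)^{q+1}(\beta_{q+1}+o(1))$. Divide (7) by $g^{q+1}$ and apply Proposition 1 again. ∎

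**Proposition 3** *Let $\mathbf W_n:\mathbb R\to\mathbb R^{p+1}$ be determined by $\boldsymbol\delta$ and vanish outside a fixed bounded interval. Suppose that $\mathbf W_n\rightrightarrows\mathbf W$, with $\mathbf W$ continuous and nonrandom. Put*
$$\mathbf T_n=N^{-1/2}\sum_t\delta_t\mathbf W_n(u_t)\varepsilon_t,\qquad \boldsymbol\Sigma=fc^\delta\int\mathbf W\mathbf W^{\mathrm T}.$$
*Under A.3 or A.4, $\operatorname{Var}(\mathbf T_n\mid\boldsymbol\delta)=\boldsymbol\Sigma+o_p(1)$. Under A.4, $\mathbf T_n\xrightarrow{\mathcal L}\mathcal N_{p+1}(\mathbf 0,\boldsymbol\Sigma)$.*

*Proof.* Either assumption implies $\sum_k|\gamma(k)|<\infty$. We have
$$\operatorname{Var}(\mathbf T_n\mid\boldsymbol\delta)=\sum_k\gamma(k)\mathbf C_{n,k},\qquad \mathbf C_{n,k}=\frac1N\sum_t\delta_t\delta_{t+k}\mathbf W_n(u_t)\mathbf W_n(u_{t+k})^{\mathrm T}.$$
For fixed $k$, (6) gives $u_{t+k}-u_t\to0$ uniformly over the relevant $t$. By Proposition 1, $\mathbf C_{n,k}$ tends in probability to $f\int\mathbf W\mathbf W^{\mathrm T}$ multiplied by $\mathfrak p$ if $k=0$, and by $\mathfrak p^2$ otherwise. Also $\sup_k|\mathbf C_{n,k}|=O(1)\sup|\mathbf W_n|^2=O_p(1)$. We may therefore sum the limits over $k$, and the result is $\boldsymbol\Sigma$.

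For normality, pass to subsequences along which $\operatorname{Var}(\mathbf T_n\mid\boldsymbol\delta)\to\boldsymbol\Sigma$ and $N^{-1/2}\sup|\mathbf W_n|\to0$ almost surely. Fix an outcome of the indicators for which both limits hold, and a vector $\mathbf a$. With $\phi_i=0$ for $i<0$,
$$\mathbf a^{\mathrm T}\mathbf T_n=\sum_{j\in\mathbb Z}d_je_j,\qquad d_j=N^{-1/2}\sum_t\delta_t\,\mathbf a^{\mathrm T}\mathbf W_n(u_t)\,\phi_{t-j}.$$
Here
$$\sup_j|d_j|\le N^{-1/2}|\mathbf a|\sup|\mathbf W_n|\sum_i|\phi_i|\to0,\qquad \sigma_e^2\sum_jd_j^2=\operatorname{Var}(\mathbf a^{\mathrm T}\mathbf T_n\mid\boldsymbol\delta)\to\mathbf a^{\mathrm T}\boldsymbol\Sigma\mathbf a.$$
The characteristic function $\varphi$ of $e_t$ satisfies $\log\varphi(s)=-\sigma_e^2s^2/2+o(s^2)$ as $s\to0$. Thus
$$E\big(\exp(i\mathbf a^{\mathrm T}\mathbf T_n)\mid\boldsymbol\delta\big)=\prod_j\varphi(d_j)\to\exp(-\mathbf a^{\mathrm T}\boldsymbol\Sigma\mathbf a/2),$$
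and Lévy's continuity theorem completes the proof. ∎

*Proof of Theorems 1 and 2.* Apply Proposition 2 with $(L,q,g)=(K,p,h)$ and $u=0$. This gives the bias, and shows that $\sqrt N\,\mathbf H(\hat{\boldsymbol\beta}_S-E(\hat{\boldsymbol\beta}_S\mid\boldsymbol\delta))$ has the form $\mathbf T_n$ with $\mathbf W=(\mathfrak pf)^{-1}\mathbf S_K^{-1}\mathbf K$. Proposition 3 gives the variance and the normal limit. Under A.6, $\sqrt N\,h^{p+1}$ is bounded, so the remainder of the bias is negligible. ∎

*Proof of Theorems 3(a) and 4.* The second step is a complete-data fit, so $\mathbf H\hat{\boldsymbol\beta}_I=N^{-1}\sum_t\mathbf k_n(u_t)\hat Y_t$ for a nonrandom function $\mathbf k_n$ that vanishes outside $[-M,M]$. Proposition 2, with $(K,p,h)$, $u=0$ and all $\delta_t=1$, gives
$$\mathbf k_n\rightrightarrows f^{-1}\mathbf S_K^{-1}\mathbf K,\qquad \frac1N\sum_t\mathbf k_n(u_t)m(x_t)=\mathbf H\boldsymbol\beta+\mathbf B_S+o(h^{p+1}).\tag{8}$$

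Substituting the imputations and exchanging two finite sums, we obtain the identity
$$\mathbf H\hat{\boldsymbol\beta}_I=\frac1N\sum_s\delta_s\mathbf W_n(u_s)Y_s,\qquad \mathbf W_n(v)=\mathbf k_n(v)+\frac1N\sum_t(1-\delta_t)\mathbf k_n(u_t)\,\mathbf e_1^{\mathrm T}\mathbf w_n(u_t,v).$$
The function $\mathbf W_n$ vanishes for $|v|>M+M/\lambda_n$. Propositions 2 and 1 give
$$\mathbf W_n\rightrightarrows\mathbf W=f^{-1}\mathbf S_K^{-1}\Big(\mathbf K+\lambda\frac{\mathfrak q}{\mathfrak p}\mathbf A\Big).$$
The odd moments of $L$ vanish, so $\mathbf S_L$ commutes with $\mathrm{diag}(1,-1,1,\dots)$ and $L^*$ is even. Hence $\tilde{\mathbf Z}=\iint\mathbf K(v)\mathbf K(u)^{\mathrm T}L^*(\lambda(v-u))\,du\,dv$ is symmetric. Expanding the square gives $fc^\delta\int\mathbf W\mathbf W^{\mathrm T}=\boldsymbol\Sigma_I$, so Proposition 3 proves (3) and (4).

For the bias, put $b_t=E(\hat m_g(x_t)\mid\boldsymbol\delta)-m(x_t)$ and $b=\beta_{q+1}\kappa_{q+1}$. Since $E(\hat Y_t\mid\boldsymbol\delta)=m(x_t)+(1-\delta_t)b_t$, (8) gives
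$$\mathbf H\big(E(\hat{\boldsymbol\beta}_I\mid\boldsymbol\delta)-\boldsymbol\beta\big)=\mathbf B_S+o(h^{p+1})+\boldsymbol\Gamma_n,\qquad \boldsymbol\Gamma_n=\frac1N\sum_t(1-\delta_t)\mathbf k_n(u_t)b_t.\tag{9}$$
By Proposition 2, $g^{-q-1}b_t\to b$ in probability, uniformly for $|u_t|\le M$. Proposition 1 then gives
$$\boldsymbol\Gamma_n=g^{q+1}\big(\mathfrak q\,b\,\mathbf e_1+o_p(1)\big),\tag{10}$$
which proves (2). If $q=p$ and A.6 holds, then $\sqrt N(h^{p+1}+g^{q+1})$ is bounded, and (5) follows from (2) and (4). ∎

This completes the proof of the main results. The two remaining arguments concern only the bias term $\boldsymbol\Gamma_n$.

*Proof of Theorem 3(b).* Formulas (8) and (9) do not use A.7. Set $b_t=0$ when the fit at $x_t$ is undefined. By Markov's inequality and Proposition 1, (10) follows once we show that
$$\max_{|u_t|\le M}E|g^{-q-1}b_t-b|\to0.\tag{11}$$
The proofs of Propositions 1 and 2 use only that the windows shrink to $x$, so they remain valid when the centre is a sequence tending to $x$. Apply them with $h$ replaced by $g$ and with centre $x_{t(n)}$, where $|u_{t(n)}|\le M$. This gives $g^{-q-1}b_{t(n)}\to b$ in probability for every such sequence. By bounded convergence, it remains to prove the deterministic bound $b_t=O(g^{q+1})$.

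We use the classical sign-change argument; see Chang et al. (2020) for a related interpolatory view of least squares. Let $P$ be the fit at $x_t$ to the values $m(x_s)$, so that $b_t=P(x_t)-m(x_t)$. Since the fit is defined, at least $q+1$ points of $J=[x_t-Mg,x_t+Mg]$ have positive weight.

Suppose that $m-P$ has at most $q$ zeros in $J$. Let $Q$ be the monic polynomial with a simple zero at each sign change of $m-P$ and no other zeros. Then $(m-P)Q$ does not change sign on $J$, and its weighted sum is zero by the normal equations. Thus $m-P$ vanishes at every point of positive weight, a contradiction.

Therefore $P$ interpolates $m$ at $q+1$ points of $J$. Lagrange's error formula gives $|b_t|\le(2Mg)^{q+1}\sup_J|\beta_{q+1}(\cdot)|$, which proves (11). ∎

*Proof of Theorem 5.* (a) Put $\eta=h+N^{-1/2}$. Let $F$ range over functions with a common Lipschitz constant and a common bounded support. Since $f$ and $\mathfrak p$ are Lipschitz, the $o(1)$ terms in (6) and in $E\delta_t$ are $O(h)$. The Riemann sum error is $O(1/N)$. The proof of Proposition 1 therefore gives, uniformly in $F$,
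$$E\Big|\frac1N\sum_s\delta_sF(u_s)-\mathfrak pf\int F\Big|=O(\eta).$$

Because $q<p$, the function $\beta_{q+1}(\cdot)$ is Lipschitz near $x$, so $R_s=(gz_s)^{q+1}(\beta_{q+1}+O(h))$. By (7),
$$g^{-q-1}b_t-b=\mathbf e_1^{\mathrm T}\mathbf D_n(u_t)^{-1}\Big\{\frac{\lambda_n}N\sum_s\delta_s\boldsymbol\Phi(\lambda_n(u_s-u_t))+O(h)\Big\},$$
where $\boldsymbol\Phi(z)=\beta_{q+1}\mathbf L(z)\big(z^{q+1}-\mathbf r_q(z)^{\mathrm T}\mathbf S_L^{-1}\boldsymbol\mu_L\big)$. Since $\int\boldsymbol\Phi=\mathbf 0$, the term in braces has expected norm $O(\eta)$, uniformly for $|u_t|\le M$. Also $\sup_{|u|\le M}|\mathbf D_n(u)^{-1}|=O_p(1)$. Markov's inequality gives
$$\frac1N\sum_{|u_t|\le M}|g^{-q-1}b_t-b|=O_p(\eta).$$

The second fit reproduces constants, so $N^{-1}\sum_t\mathbf k_n(u_t)=\mathbf e_1$. Moreover, $N^{-1}\sum_t(1-\delta_t-\mathfrak q)\mathbf k_n(u_t)$ has mean $O(h)$ and variance $O(1/N)$. Hence the $o_p(1)$ in (10) is $O_p(\eta)$. Finally,
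$$\sqrt N\,g^{q+1}\eta=O\big((nh^{2q+5})^{1/2}+h^{q+1}\big)\to0,\qquad Nh^{2p+2}\le nh^{2q+5}\to0.$$
Thus (4) and (9) imply (5).

(b) For $m(y)=(y-x)^{q+2}$ we have $\beta_{q+1}=0$, so $\mathbf B_I=\mathbf B_S$. The remainder in (7) is exactly
$$R_s=g^{q+2}\big(z_s^{q+2}+(q+2)\lambda_nu\,z_s^{q+1}\big).$$
Propositions 1 and 2 give $g^{-q-2}b_t=\kappa_{q+2}+(q+2)\lambda\kappa_{q+1}u_t+o_p(1)$, uniformly for $|u_t|\le M$. Insert this in (9) and apply Proposition 1. Since $p\ge q+1$, we have $h^{p+1}=O(g^{q+2})$ and $\mathbf S_K^{-1}\int u\mathbf K(u)\,du=\mathbf e_2$. Therefore
$$\mathbf H\big(E(\hat{\boldsymbol\beta}_I\mid\boldsymbol\delta)-\boldsymbol\beta\big)-\mathbf B_I=\mathfrak q\,g^{q+2}\big(\kappa_{q+2}\mathbf e_1+(q+2)\lambda\kappa_{q+1}\mathbf e_2+o_p(1)\big).\tag{12}$$

The numbers $\kappa_{q+1}$ and $\kappa_{q+2}$ cannot both vanish. To see this, write $L^*=LP$, where $P$ is a polynomial of degree at most $q$. If both vanished, then $\kappa_j=0$ for $1\le j\le q+2$, and so $\int u^2P^2L=\int u^2PL^*=0$. As $L\ge0$, this would force $L^*=0$, contradicting $\kappa_0=1$.

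If $nh^{2q+5}\not\to0$, then $\sqrt N\,g^{q+2}$ stays away from zero along a subsequence. By (12), the statistics in (4) and (5) then differ by a vector that is determined by $\boldsymbol\delta$ and, with probability tending to one, stays away from zero. They cannot have the same conditional limit law, so (5) fails. ∎
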